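# Topological Stability of Metrically Regular Lipschitz Mappings and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a zero of a Lipschitz mapping $\mathbb R^n\to\mathbb R^m$ at which Mordukhovich's regularity criterion holds survives all small continuous perturbations. For $m\le2$ it does, at a linear rate. For $n>m\ge3$ it need not, even for piecewise linear mappings. In these dimensions every element of $\pi_{n-1}(S^{m-1})$ is the index of an isolated regular zero of a Lipschitz mapping. We then consider unconstrained finite-dimensional vector problems with Lipschitz objectives and continuous domination structures given by closed convex cones. If the cone at the solution is nontrivial and pointed, the limiting multiplier rule is always necessary for nondominatedness exactly when this cone is a ray or has codimension at most two. In codimension three the rule fails even for a location problem with polyhedral norms.

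**Key Words:** Metric regularity, limiting subdifferential, Lipschitz quotient mapping, variable domination structure, necessary conditions, location problems.

**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 55Q40, 90B85

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be closed, let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz around $\bar x\in\Omega$, and let $K\ne\{0\}$ be a closed convex pointed cone with dual cone $K^+$. If $\bar x$ is a local Pareto minimizer of $f$ over $\Omega$ with respect to $K$, then

$$0\in\partial_L\langle y^*,f\rangle(\bar x)+N_L(\bar x;\Omega)\quad\text{for some } y^*\in K^+\setminus\{0\},\tag{1}$$

whether or not $K$ has interior points. Here $\partial_L$ and $N_L$ denote the limiting subdifferential and normal cone.

Now attach a closed convex cone $C(y)$ to every $y\in\mathbb R^m$. Following Yu [20], we call $\bar x$ *locally nondominated* if no $x\in\Omega$ near $\bar x$ satisfies
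$$f(\bar x)-f(x)\in C(f(x))\setminus\{0\}.$$
Does (1) still hold with $K=C(f(\bar x))$? Bao, Tammer and Hillmann [3] approach optimality conditions through the scalarization function

$$\varphi_{A,k}(y)=\inf\{t\in\mathbb R:\ y+tk\in A\}\tag{2}$$

and its variable counterpart. Their estimate for the latter involves the coderivative of $C$, and their hypotheses force the domination sets to be solid.

If $K$ has positive codimension, domination imposes equations, and a continuous structure $C$ perturbs these equations in a merely continuous way. This leads to a more basic question about Mordukhovich's criterion for a Lipschitz mapping $h:\mathbb R^n\to\mathbb R^m$:

$$0\notin\partial_L\langle y^*,h\rangle(\bar x)+N_L(\bar x;\Omega)\quad\text{for all } y^*\ne0.\tag{3}$$

Take $\Omega=\mathbb R^n$, and call a zero $\bar x$ of $h$ *regular* if (3) holds. Call it *stable* if, on each ball around $\bar x$, every continuous mapping sufficiently close to $h$ in the uniform norm has a zero. Regular zeros survive perturbations with a small Lipschitz constant. For smooth $h$ they are also stable, by Brouwer's theorem, which is the mechanism behind Halkin's multiplier rule [9]. Are they stable when $h$ is only Lipschitz?

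We prove the following.

- For $m\le2$ every regular zero is stable, at a linear rate (Theorem 3.1).
- For all $n>m\ge3$ there is a piecewise linear mapping with an unstable regular zero (Theorem 3.2).
- For $n>m\ge3$, condition (3) puts no restriction on the index of an isolated zero of a Lipschitz mapping. Indeed, every continuous mapping $S^{n-1}\to S^{m-1}$ is homotopic to a Lipschitz quotient mapping (Theorem 3.6).
- For $\Omega=\mathbb R^n$, rule (1) holds for all Lipschitz objectives and all continuous structures with $C(f(\bar x))=K$ if and only if $\dim K=1$ or $\dim K\ge m-2$ (Theorems 4.1 and 4.2). The positive part also covers constraint sets that are local Lipschitz retracts.

The closest earlier work is as follows.

— Necessary conditions for variable domination structures were derived in [2, 6, 7, 8] by generalized differentiation, with coderivatives of the ordering mapping or additional hypotheses on it. Theorem 4.1 uses only lower semicontinuity of $C$. Bressan [5] constructed closed sets in $\mathbb R^4$ that meet only at the origin, although a Boltyanskii cone to one is strongly transversal to the Clarke cone of the other. The rapidly oscillating surface in Theorem 4.2 follows his idea. The new difficulty is to realize the set that avoids the surface as a regular Lipschitz image of a Euclidean ball.

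— Smale [18] related open mappings to subgroups of finite index in the fundamental group. Theorem 3.1 uses a local, quantitative form of that idea. Walsh [19] proved the analogue of Theorem 3.6 for continuous open mappings, and Saeki [16] removed definite folds from smooth mappings into $S^2$. Neither statement asserts openness at a linear rate, which is what (3) requires. Lipschitz quotient mappings were studied systematically in [4].

Section 2 collects the tools. Section 3 treats regular zeros, Section 4 variable domination structures, and Section 5 location problems.

## 2 Preliminaries

### 2.1 Subdifferentials and metric regularity

We use the notation of [14]. Norms without a subscript are Euclidean, balls $B(x,r)$ are closed, and $\dim K$ is the dimension of the linear span of $K$.

A vector $x^*$ is a *Fréchet subgradient* of $\varphi$ at $x$ if
$$\varphi(x')\ge\varphi(x)+\langle x^*,x'-x\rangle+o(\|x'-x\|).$$
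It is an *$\varepsilon$-normal* to a closed set $S$ at $x\in S$ if
$$\langle x^*,x'-x\rangle\le(\varepsilon+o(1))\|x'-x\|\quad\text{as } x'\to x \text{ in } S,$$
and a *Fréchet normal* if this holds with $\varepsilon=0$. For Lipschitz $\varphi$, the set $\partial_L\varphi(\bar x)$ consists of the limits of Fréchet subgradients at points tending to $\bar x$. The cone $N_L(\bar x;S)$ is obtained in the same way from Fréchet normals, or equivalently from $\varepsilon$-normals with $\varepsilon\to0$.

The following lemma combines Mordukhovich's criterion, the sum rule and the Lyusternik–Graves–Milyutin theorem. See [14, Chapter 4], [15, Theorem 9.43] and [11, Section 4.1].

**Lemma 2.1.** *Let $\Omega$ be closed, let $h$ be Lipschitz around $\bar x\in\Omega$, and assume (3). Then there is $\kappa>0$ such that, for all $x\in\Omega$ near $\bar x$ and all $y$ near $h(\bar x)$,*

$$\exists\,x'\in\Omega:\quad h(x')=y,\qquad\|x'-x\|\le\kappa\|y-h(x)\|.\tag{4}$$

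*If $\Omega=\mathbb R^n$, the converse holds. Moreover, (4) holds on fixed neighborhoods, with the constant $2\kappa$, for all mappings $h+e$ such that $e(\bar x)=0$ and $e$ has a sufficiently small Lipschitz constant.*

Within these neighborhoods, a Lipschitz path of length $l$ starting at $h(x)$ lifts to a path in $\Omega$ of length at most $\kappa l$ starting at $x$. To see this, apply (4) along finer and finer partitions and use the Arzelà–Ascoli theorem; cf. [4].

We call $\Omega$ a *Lipschitz retract around* $\bar x$ if there is a Lipschitz mapping $R$ from a neighborhood of $\bar x$ into $\Omega$ that fixes the points of $\Omega$ in this neighborhood. Closed convex sets have this property. So do closed sets with $\Omega+[0,\infty)k\subset\Omega$ for which the function (2) is Lipschitz around $\bar x$. For these one takes $R(x)=x+\max\{\varphi_{\Omega,k}(x),0\}k$.

### 2.2 Lipschitz quotient mappings

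**Definition 2.2.** *A Lipschitz mapping $h:\Omega\to S$ between closed subsets of Euclidean spaces is a* **(Lipschitz) quotient mapping** *with modulus $\kappa$ if (4) holds for all $x\in\Omega$ and $y\in S$.*

Bi-Lipschitz bijections are quotient mappings. The class is preserved by composition, by products with identity mappings, and by restriction to the full preimage of a closed set.

**Lemma 2.3.**

(a) *Let $\Omega$ be compact and $S$ connected. A Lipschitz mapping $h:\Omega\to S$ that satisfies (4) locally around every point, for $y\in S$, is a quotient mapping.*

(b) *Let $h:\mathbb R^n\to\mathbb R^m$ be Lipschitz and positively homogeneous, with $h^{-1}(0)=\{0\}$. The following are equivalent: $0$ is a regular zero; $h$ is a quotient mapping; $h/\|h\|:S^{n-1}\to S^{m-1}$ is a quotient mapping.*

(c) *Let $\Psi:\Omega\times\Omega\to S$ be Lipschitz. Suppose that every $\Psi(\cdot,b)$ is a quotient mapping with modulus $\kappa$, every $\Psi(a,\cdot)$ is $l$-Lipschitz, and $\kappa l\le1/2$. Then $x\mapsto\Psi(x,x)$ is a quotient mapping.*

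(d) *Let $h:\Omega\to S$ be a quotient mapping and $\bar x\in\operatorname{int}\Omega$. If $0\in\partial_L\langle y^*,h\rangle(\bar x)$, then $-y^*\in N_L(h(\bar x);S)$.*

*Proof.* (a) The image is open and closed in $S$, so $h$ is onto. By compactness, there is $\delta>0$ such that (4) holds with a common constant whenever $\|y-h(x)\|\le\delta$. For the remaining pairs, any preimage works with the constant $\operatorname{diam}\Omega/\delta$.

(b) The first two properties are equivalent by Lemma 2.1 and scaling. After a radial bi-Lipschitz change of variables we may assume $\|h(x)\|=\|x\|$. Then $S^{n-1}$ is the full preimage of $S^{m-1}$, so the second property implies the third. For the converse, reach a given $y$ by moving first radially and then within a sphere.

(c) Given $x_0$ and $y$, use (4) to solve $\Psi(x_{i+1},x_i)=y$ successively. Then $\|x_1-x_0\|\le\kappa\|y-\Psi(x_0,x_0)\|$ and $\|x_{i+1}-x_i\|\le\kappa l\|x_i-x_{i-1}\|$. The limit satisfies (4) with the constant $2\kappa$.

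(d) If $x^*$ is a Fréchet subgradient of $\langle y^*,h\rangle$ at $x$, then (4) shows that $-y^*$ is a $\kappa\|x^*\|$-normal to $S$ at $h(x)$. Let $(x,x^*)\to(\bar x,0)$. □

## 3 Stability of regular zeros

We begin with at most two equations. The number of unknowns is arbitrary.

**Theorem 3.1.** *Let $m\le2$, and let the closed set $\Omega\subset\mathbb R^n$ be a Lipschitz retract around $\bar x\in\Omega$. Let $h:\mathbb R^n\to\mathbb R^m$ be Lipschitz around $\bar x$ and satisfy (3). Then there are $c,r_0>0$ with the following property. If $x_0\in\Omega\cap B(\bar x,r_0)$ and $0<r\le r_0$, then every continuous $g:\Omega\cap B(x_0,r)\to\mathbb R^m$ with*
$$\|g(x)-(h(x)-h(x_0))\|\le cr\quad\text{for all } x\in\Omega\cap B(x_0,r)$$
*has a zero.*

*Proof.* Let $R$ be the retraction. Let $\lambda\ge1$ and $L>0$ be Lipschitz constants of $R$ and $h\circ R$, and let $\kappa$ be as in Lemma 2.1. Take $r_0$ so small that these constants apply to all points considered below. Fix an integer $N>(1+8\kappa L)^n$ and put
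$$c=\frac1{4\kappa\lambda(1+2\pi N)},\qquad \varepsilon=cr,\qquad\rho=\frac r\lambda,\qquad\delta=\frac\rho{2\kappa}=2\varepsilon(1+2\pi N).$$

We may assume $h(x_0)=0$. The retraction maps $B:=B(x_0,\rho)$ into $\Omega\cap B(x_0,r)$. We replace $h$ and $g$ by $h\circ R$ and $g\circ R$. They are now defined on $B$, unchanged on $\Omega\cap B$, and satisfy $\|g-h\|\le\varepsilon$. It suffices to find a zero of $g$ in $B$.

If $m=1$, then $h$ takes both values $\pm\delta$ on $B$, so $g$ changes sign.

Let $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and suppose that $g$ has no zero. Since $B$ is convex, $g$ has a continuous argument on $B$. On $W:=\{x\in B:|h(x)|>\varepsilon\}$ the quotient $g/h$ has positive real part. Hence $h$ has a continuous argument $\vartheta:W\to\mathbb R$.

Consider the path that runs along the real axis from $0$ to $2\varepsilon$ and then $N$ times counterclockwise around the circle $|z|=2\varepsilon$. Its length is $\delta$. Lift it from $x_0$, and let $x_j$ be the point reached after $j$ turns. From each $x_j$, lift the segment from $2\varepsilon$ to $\delta$, and call the endpoint $u_j$.

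All these lifts stay in $B$, because $2\kappa\delta=\rho$. Apart from the lift of the initial segment, they lie in $W$. Therefore
$$h(u_j)=\delta,\qquad\vartheta(u_j)-\vartheta(u_i)=2\pi(j-i)\qquad(1\le i,j\le N).$$

Suppose that $\|u_i-u_j\|<\delta/(2L)$. Then $\operatorname{Re}h>\delta/2>\varepsilon$ on the segment $[u_i,u_j]$. This gives $\vartheta(u_i)=\vartheta(u_j)$, and so $i=j$.

Thus $B$ contains $N$ points with mutual distances at least $\rho/(4\kappa L)$. A comparison of volumes yields $N\le(1+8\kappa L)^n$, a contradiction. □

For three equations we combine two mappings. The first is the classical cone over the Hopf fibration. For $u\in\mathbb R^4$ write $z=u_1+iu_2$ and $w=u_3+iu_4$, and put
$$H(u)=\frac{(2z\bar w,\ |z|^2-|w|^2)}{\|u\|}\in\mathbb C\times\mathbb R=\mathbb R^3,\qquad H(0)=0.$$
It is Lipschitz, positively homogeneous, even and onto, and $\|H(u)\|=\|u\|$. At $u\ne0$ its derivative has the singular values $1,2,2$, and its kernel is spanned by $(-u_2,u_1,-u_4,u_3)$.

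The second mapping is
$$P(x)=(2\sigma(x)-|x_1|,\ x_2,\ x_3,\ x_4),\qquad\sigma(x)=|x_2|+|x_3|+|x_4|.$$
It folds $\mathbb R^4$ onto the nonconvex cone $\{u:u_1\le2\sigma(u)\}$ and vanishes only at $0$. The regularity of $H\circ P$ rests on the nonconvexity of the limiting subdifferential of the negative $\ell_1$ norm; cf. [3, Theorem 5.4].

**Theorem 3.2.** *The origin is a regular zero of $h_0:=H\circ P$. Moreover, for all $n>m\ge3$ there is a piecewise linear mapping $h:\mathbb R^n\to\mathbb R^m$ with $h(0)=0$ such that:*

(i) *$h$ satisfies (3), with $\Omega=\mathbb R^n$, at every point;*

(ii) *$h$ is the uniform limit on $\mathbb R^n$ of piecewise affine mappings without zeros.*

*Proof.* We first show that

$$\|\xi\|\le8\|x^*\|\quad\text{for all } \xi\in\mathbb R^3,\ x\in\mathbb R^4,\ x^*\in\partial_L\langle\xi,h_0\rangle(x).\tag{5}$$

It suffices to consider Fréchet subgradients $x^*$.

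Let $x\neq0$. Put $p=\nabla H(P(x))^{T}\xi$ and $\mu=\|x^*\|_\infty$. Then $x^*$ is also a Fréchet subgradient at $x$ of the separable function
$$x'\mapsto\langle p,P(x')\rangle=-p_1|x_1'|+\sum_{j=2}^4\big(2p_1|x_j'|+p_jx_j'\big).$$
Hence $|p_j|\le2|p_1|+\mu$ for $j\ge2$.

We claim that $2|p_1|\le3\mu$. This is clear if $p_1=0$. It also holds if $x_1\ne0$, since then $|x_1^*|=|p_1|$. In the remaining case, the existence of a Fréchet subgradient forces first $p_1<0$ and then $x_2\ne0$. Consequently $|p_2|\ge2|p_1|-\mu$. Since $p$ is orthogonal to the kernel of $\nabla H(P(x))$,
$$2\sigma(x)|p_2|=|p_1x_2+p_3x_4-p_4x_3|\le\sigma(x)(2|p_1|+\mu).$$
As $\sigma(x)>0$, we get $4|p_1|-2\mu\le2|p_1|+\mu$, which is the claim. It follows that $\|\xi\|\le\|p\|\le2\|p\|_\infty\le8\mu$.

Let $x=0$. By homogeneity, $\langle\xi,h_0(x')\rangle\ge\langle x^*,x'\rangle$ for all $x'$. Choose $u$ with $H(u)=-\xi$ and $u_1\le0$. Then $u=P(x')$ for $x'=(2\sigma(u)-u_1,u_2,u_3,u_4)$, and $\|x'\|\le8\|\xi\|$. Thus $\|\xi\|^2\le8\|x^*\|\|\xi\|$, and (5) is proved.

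Next, interpolate $H$ linearly on the standard (Kuhn) triangulation of the boundary of $[-1,1]^4$ with grid size $1/N$. Extend the interpolant by positive homogeneity to a piecewise linear mapping $\widetilde H$. Since $H$ is smooth away from $0$ and the simplices have finitely many shapes, the Lipschitz constant of $\widetilde H-H$ tends to zero as $N\to\infty$.

For large $N$, therefore, $\widetilde H$ vanishes only at $0$, and $\tilde h:=\widetilde H\circ P$ differs from $h_0$ by a $1/16$-Lipschitz mapping. By (5) and the sum rule, $\tilde h$ satisfies (3) everywhere.

For $\varepsilon>0$ the point $\varepsilon e_1$ is not a value of $P$. Hence

$$g_\varepsilon(x):=\widetilde H(P(x)-\varepsilon e_1)\ne0\quad\text{for all } x,\qquad\sup_x\|g_\varepsilon(x)-\tilde h(x)\|=O(\varepsilon).\tag{6}$$

This settles $(n,m)=(4,3)$. In general, take $h(x,x',x'')=(\tilde h(x),x')$ with $x'\in\mathbb R^{m-3}$ and $x''\in\mathbb R^{n-m-1}$. □

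**Corollary 3.3.** *Let $n>m$. All regular zeros of all Lipschitz mappings $\mathbb R^n\to\mathbb R^m$ are stable if and only if $m\le2$. The same holds within the class of piecewise linear mappings.*

The *index* of an isolated zero of $h:\mathbb R^n\to\mathbb R^m$ is the class in $\pi_{n-1}(S^{m-1})$ of $h/\|h\|$ on a small sphere around the zero. To show that all classes occur for regular zeros, we superpose a rapidly varying quotient mapping on an arbitrary slowly varying mapping. The first ingredient is Alexander's construction of branched coverings [1].

**Lemma 3.4.** *For $p\ge r\ge2$ there are quotient mappings $S^p\to S^r$ with arbitrarily small modulus.*

*Proof.* By Lemma 2.3(b), suspensions of quotient mappings between spheres are quotient mappings, since they correspond to $(x,t)\mapsto(h(x),t)$. Composing suspensions of the Hopf fibration reduces the assertion to $p=r$.

Identify $S^r$ with the boundary of a simplex, and take an iterated barycentric subdivision of mesh $\mu$. Its vertices are colored $0,\dots,r$ so that every $r$-simplex has all colors. The orientation given by the colors divides the $r$-simplices into two classes, and simplices with a common facet belong to different classes.

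Glue two copies of a standard $r$-simplex along their boundaries. With the path metric, the result is bi-Lipschitz to $S^r$. Map the simplices of the two classes affinely onto the two copies, preserving colors. A shortest path in the target consists of at most two segments, one in each copy. From any preimage of its starting point it lifts into two adjacent simplices, with length multiplied by $O(\mu)$. So the modulus is $O(\mu)$. □

**Lemma 3.5.** *Let $q\ge2$, and let $\mathbb B$ be the unit ball of $\mathbb R^{2q}$. There is a Lipschitz mapping $U:\mathbb B\times S^q\to S^q$ with $U(0,y)=y$ such that the restrictions $U(\cdot,y):S^{2q-1}\to S^q$ are quotient mappings with a common modulus.*

*Proof.* Fix $y\in S^q$ and put $E=y^\perp$. Identify $S^q$ with $E\cup\{\infty\}$ by stereographic projection from $y$, keeping the metric of the sphere. Write $\|u\wedge v\|$ for the area of the parallelogram spanned by $u$ and $v$. On
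$$D=\{(u,v)\in E\times E:\ \|u\|\le2,\ \|v\|\le1\}$$
define
$$z(u,v)=u+\frac{v}{\|v\|^2(1+\|u\wedge v\|)},\qquad z(u,0)=\infty.$$

The mapping $(u,v)\mapsto(u,z(u,v))$ is a bi-Lipschitz embedding, because it is the composition of two such embeddings. The first replaces $v$ by $v'=(1+\|u\wedge v\|)v$ and is inverted by $v=2v'/(1+\sqrt{1+4\|u\wedge v'\|})$. The second is the smooth embedding $(u,v')\mapsto(u,u+v'/\|v'\|^2)$.

For $v=t\omega$ with $\|\omega\|=1$ we have
$$\|z-u\|+\|z\wedge u\|=\frac{1+\|u\wedge\omega\|}{t(1+t\|u\wedge\omega\|)},$$
which decreases from $\infty$ to $1$ on $0<t\le1$. Hence the boundary of $D$ is carried onto $\Sigma=\{(u,z):\Lambda(u,z)=0\}$, where
$$\Lambda=\max\{a,b\},\qquad a=\|u\|-2,\qquad b=1-\|z-u\|-\|z\wedge u\|,$$
and $b=-\infty$ for $z=\infty$.

We show that the projection $\Sigma\to S^q$, $(u,z)\mapsto z$, is a quotient mapping. By Lemma 2.3(a) this is a local question. For $\|z\|>3$, including $z=\infty$, the fiber is the fixed sphere $\|u\|=2$, and there is nothing to prove.

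Now consider points $(u,z)$ near a point of $\Sigma$ with finite $z$. We claim that $\Lambda(\cdot,z)$ has a direction of increase and a direction of decrease at $u$, with rates bounded away from zero.

- If $a=\Lambda$, moving $u$ radially changes $a$ at the rate $\pm1$.
- If $b=\Lambda$, then $u\ne z$. Since $1-b$ is positively homogeneous in $u-z$, moving $u$ toward or away from $z$ increases or decreases $b$ at a rate of at least $1$.

It remains to find a direction of decrease when $a=b$. Both are then close to $0$. With $\hat u=u/\|u\|$, this gives $\langle z,\hat u\rangle\ge1/2$ and $\|z\|\le4$. Since $q\ge2$, we can write $z=\alpha\hat u-\beta e$ with $\beta\ge0$ and a unit vector $e\perp u$.

In the direction $e$, the derivative of $\|u\|$ is $0$, that of $\|z-u\|$ is nonnegative, and that of $\|z\wedge u\|$ is $\alpha\ge1/2$. The function $b(\cdot,z)$ is $5$-Lipschitz. So in the direction $e-\hat u/20$ the derivative of $a$ is $-1/20$ and that of $b$ is at most $-1/4$. This proves the claim.

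By the claim, neither $\Lambda$ nor $-\Lambda$ has a limiting subgradient with zero $u$-component at the given point. Thus $(u,z)\mapsto(\Lambda(u,z),z)$ satisfies (3) there. Lemma 2.1, applied to targets $(0,z')$, gives (4) for the projection. Therefore $z:\operatorname{bd}D\to S^q$ is a quotient mapping.

Finally, let $y$ vary. The bundle $TS^q\oplus TS^q$ is stably trivial and its rank exceeds the dimension of the base, so it is trivial [12, Lemma 3.5]. Choose linear isometries $\mathbb R^{2q}\to y^\perp\times y^\perp$ depending smoothly on $y$. Define $U(\cdot,y)$ as this isometry, followed by the radial homeomorphism of the unit ball onto $D$, followed by $z$.

The formula for $z$ commutes with orthogonal transformations. Hence the mappings $U(\cdot,y)$ differ only by isometries of the domain and the target, which can locally be chosen smoothly in $y$. This gives the common modulus and the joint Lipschitz property. Also $U(0,y)=y$, because $y$ corresponds to $\infty$. □

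**Theorem 3.6.** *Let $n>m\ge3$. Every continuous mapping $S^{n-1}\to S^{m-1}$ is homotopic to a Lipschitz quotient mapping. Consequently, every element of $\pi_{n-1}(S^{m-1})$ is the index of an isolated regular zero of a positively homogeneous Lipschitz mapping $\mathbb R^n\to\mathbb R^m$.*

*Proof.* Put $p=n-1$ and $q=m-1$.

Assume first that $p\ge2q-1$, and choose a smooth representative $\phi:S^p\to S^q$ of the given class. With $U$ from Lemma 3.5 and $\psi:S^p\to S^{2q-1}$ from Lemma 3.4, put
$$\Psi(a,b)=U(\psi(a),\phi(b)).$$
Its Lipschitz constant in $b$ is bounded independently of $\psi$. Its modulus in $a$ can be made arbitrarily small by the choice of $\psi$. By Lemma 2.3(c), we can thus arrange that $x\mapsto\Psi(x,x)$ is a quotient mapping. The homotopy $U(t\psi(x),\phi(x))$, $0\le t\le1$, joins it to $\phi$.

Now let $p<2q-1$, and put $k=p-q\ge1$. By Freudenthal's theorem [10, Corollary 4.24], the iterated suspension $\pi_{2k+1}(S^{k+1})\to\pi_p(S^q)$ is onto. The first case applies to $\pi_{2k+1}(S^{k+1})$, and suspension preserves quotient mappings.

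The last assertion follows from Lemma 2.3(b). □

## 4 Multiplier Rules for Variable Domination Structures

Throughout this section, the values of $C:\mathbb R^m\rightrightarrows\mathbb R^m$ are closed convex cones. If $C$ is lower semicontinuous on a neighborhood of $\bar y$, Michael's theorem [13] provides a continuous local selection through each point of $C(\bar y)$.

**Theorem 4.1.** *Let the closed set $\Omega\subset\mathbb R^n$ be a Lipschitz retract around $\bar x\in\Omega$, and let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz around $\bar x$. Assume that $C$ is lower semicontinuous on a neighborhood of $f(\bar x)$, that $K:=C(f(\bar x))\ne\{0\}$ is pointed, and that*
$$\dim K=1\quad\text{or}\quad\dim K\ge m-2.$$
*If $\bar x$ is locally nondominated, then (1) holds.*

*Proof.* After translations we may assume $\bar x=0$ and $f(0)=0$. Suppose that (1) fails. Then $F(x,w)=f(x)+w$ satisfies (3) on $\Omega\times K$ at $(0,0)$. Let $\kappa$ be its constant from Lemma 2.1, and fix a unit vector $k$ in the relative interior $\operatorname{ri}K$.

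*Case 1: $\dim K\ge m-2$.* Let $\pi$ be the orthogonal projection onto $V=\operatorname{span}K$, and put $h=f-\pi f$. Since $V^\perp\subset K^+$, the mapping $h:\mathbb R^n\to V^\perp$ satisfies (3) on $\Omega$.

For small $t>0$ there is $(x_t,w_t)\in\Omega\times K$ of norm at most $\kappa t$ with $-f(x_t)=tk+w_t$. In particular, $h(x_t)=0$. Since $f$ is Lipschitz, there are $\eta>0$ and a compact set $Q\subset\operatorname{ri}K$, both independent of $t$, such that
$$-\pi f(x)\in tQ\quad\text{for all } x\in B(x_t,\eta t).$$
Note that $0\notin Q$, because $K$ is pointed and nontrivial.

We need a continuous mapping $s(y,v)$, defined for $y$ near $0$ and $v\in Q$, with

$$s(y,v)\in C(y),\qquad\pi s(y,v)=v,\qquad s(0,v)=v.\tag{7}$$

Given $v_0\in Q$, choose a basis $k_1,\dots,k_d\in K$ of $V$ in which $v_0$ has positive coordinates. Extend each $k_i$ to a continuous selection $k_i(y)\in C(y)$, and define a linear mapping $A(y)$ on $V$ by $A(y)k_i=k_i(y)$. Then $A(y)(\pi A(y))^{-1}v$ satisfies (7) near $(0,v_0)$. A finite partition of unity on $Q$ glues these local mappings, since the conditions (7) are convex.

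The continuous mapping
$$g(x)=f(x)+t\,s\big(f(x),-\pi f(x)/t\big)$$
takes values in $V^\perp$, and $g-h=o(t)$ uniformly on $B(x_t,\eta t)$. For small $t$, Theorem 3.1 gives a zero $x\in\Omega\cap B(x_t,\eta t)$ of $g$. (If $V^\perp=\{0\}$, take $x=x_t$.) Then $-f(x)\in C(f(x))\setminus\{0\}$ and $\|x\|=O(t)$, a contradiction.

*Case 2: $K=[0,\infty)k$.* By the last assertion of Lemma 2.1, there is $\eta\in(0,1)$ with the following property. For all $k'\in B(k,\eta)$, the mapping $(x,s)\mapsto f(x)+sk'$ on $\Omega\times[0,\infty)$ satisfies (4) on fixed neighborhoods, with the constant $2\kappa$.

Suppose $x\in\Omega$ is near $0$ and $f(x)=-\tau k'$. Apply this property at $(x,0)$ with the target $-(\tau+\varepsilon)k'$. We obtain $x'\in\Omega$ with
$$\|x'-x\|\le2\kappa\varepsilon,\qquad f(x')=-\tau'k',\qquad\varepsilon\le\tau'-\tau\le(1+2\kappa)\varepsilon.$$
Start at $x=0$, repeat the step until $\tau\ge t$, and let $\varepsilon\to0$. For all small $t>0$ and all $k'\in B(k,\eta)$, this yields $x\in\Omega$ with $\|x\|\le2\kappa t$ and $f(x)=-tk'$.

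Let $k(\cdot)$ be a continuous selection of $C$ with $k(0)=k$. For small $t$, the mapping $k'\mapsto k(-tk')$ sends $B(k,\eta)$ into itself. By Brouwer's theorem it has a fixed point $k'$. The corresponding $x$ satisfies $-f(x)=tk'\in C(f(x))\setminus\{0\}$, again a contradiction. □

The rule fails for every other cone.

**Theorem 4.2.** *Let $K\subset\mathbb R^m$ be a closed convex pointed cone with $2\le\dim K\le m-3$. There exist*

- *a mapping $f:\mathbb R^{m+1}\to\mathbb R^m$, Lipschitz around $0$, with $f(0)=0$, and*
- *a continuous family of invertible linear mappings $T(y)$ with $\|T(y)-I\|=O(\|y\|)$,*

*such that, for $C(y)=T(y)K$ and $\Omega=\mathbb R^{m+1}$, the origin is locally nondominated and (1) fails.*

*Proof.* Choose linear coordinates $y=(v,z,y')\in\mathbb R^2\times\mathbb R^3\times\mathbb R^{m-5}$ such that $z=0$ on $K$, $v\ne0$ on $K\setminus\{0\}$, and the projection $K_0$ of $K$ to the $v$-plane has interior points. This is possible by taking for $v_1$ a functional that is positive on $K\setminus\{0\}$. Since $K_0^+$ is pointed, we can fix $b\in\mathbb R^2\setminus(K_0^+\cup-K_0^+)$.

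*Step 1: the domination structure.* Let $\tau:\mathbb R^2\to\mathbb R^3$ be the doubly periodic parametrization of a torus of revolution. Put
$$\gamma(v)=\|v\|^2\,\tau\big(v/\|v\|^2\big),\qquad\gamma(0)=0.$$
For $y=(v,z,y')$ with $v\ne0$ define
$$T(y)(\tilde v,\tilde z,\tilde y')=\Big(\tilde v,\ \tilde z+\frac{\langle v,\tilde v\rangle}{\|v\|^2}\gamma(v),\ \tilde y'\Big),$$
and put $T(y)=I$ if $v=0$. This family has the stated properties, and

$$-y\in C(y)\setminus\{0\}\ \Longrightarrow\ v\ne0\ \text{ and }\ z=\gamma(v).\tag{8}$$

*Step 2: a set that avoids the graph of $\gamma$.* The derivative of $v/\|v\|^2$ is $\|v\|^{-2}$ times a reflection. Hence, for $0<\|v\|\le r_0$ with $r_0$ small, $A(v):=\nabla\gamma(v)$ is bounded and uniformly injective, and $\|\nabla A(v)\|=O(\|v\|^{-2})$. From now on we restrict $v$ to $B(0,r_0)$.

Let $\nu(v)$ be the unit vector in the direction of $A(A^TA)^{-1}b$. Then $A^T\nu=\beta(v)b$ with $\inf\beta>0$, and $\|\nabla\nu(v)\|=O(\|v\|^{-2})$. Choose $M\ge2$ so large that
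$$\operatorname{dist}(\pm M\beta(v)b,\ K_0^+)\ge\|A(v)\|+2\quad\text{for } 0<\|v\|\le r_0.$$
With the norms $\ell_v(w)=\|w\|+M|\langle\nu(v),w\rangle|$, define the closed set
$$S=\{(v,z):\ v=0\ \text{ or }\ \ell_v(z-\gamma(v))\ge\|v\|^3\}.$$
We claim that

$$-(v^*,z^*)\in N_L(0;S),\quad v^*\in K_0^+\ \Longrightarrow\ (v^*,z^*)=0.\tag{9}$$

For some $c>0$, the set $S$ contains all points with $\|z\|\ge c\|v\|^2$. So it has no nonzero Fréchet normal at points with $v=0$.

At any other boundary point near $0$, the vector $w=z-\gamma(v)$ satisfies $0<\|w\|\le\|v\|^3$. Locally $S$ is the union of the two sets $\{\phi_\pm\ge0\}$, where
$$\phi_\pm(v,z)=\|w\|\pm M\langle\nu(v),w\rangle-\|v\|^3.$$
These functions are smooth near the point, with
$$\nabla_z\phi_\pm=\frac w{\|w\|}\pm M\nu,\qquad\nabla_v\phi_\pm=\mp M\beta b-A^T\frac w{\|w\|}+O(\|v\|).$$
A Fréchet normal to $S$ is also a Fréchet normal to any of the two sets that contains the point. It is therefore a nonpositive multiple of one of these gradients. The gradients are bounded, and $\operatorname{dist}(\nabla_v\phi_\pm,K_0^+)\ge1$ for small $v$. Passing to the limit gives (9).

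*Step 3: a quotient mapping onto $S$.* We construct it as a composition of three quotient mappings,
$$B(0,r_0)\times\mathbb R^4\longrightarrow S_1\longrightarrow S_2\longrightarrow S,$$
where
$$S_1=\{(v,x):x_1\ge0,\ \|x\|_1\ge\|v\|^3\},\qquad S_2=\{(v,w):\|w\|\ge\|v\|^3\}.$$

The first mapping replaces $x_1$ by $|x_1|+\max\{0,\|v\|^3-\sigma(x)\}$. It is a fold followed by a bi-Lipschitz shear.

The second is $(v,x)\mapsto(v,u(x))$, where $u(x)=\|x\|_1h_0(x)/\|h_0(x)\|$ and $u(0)=0$. By Theorem 3.2 and Lemma 2.3(b), $u$ is a quotient mapping onto $\mathbb R^3$. Since $u$ is even in $x_1$, so is its restriction to $\{x_1\ge0\}$. Within this half-space, $S_1$ is the full preimage of $S_2$.

The third is $(v,w)\mapsto(v,\gamma(v)+w+E(v,w))$, where
$$E(v,w)=\min\{\|v\|^3,(1+M)\|w\|\}\Big(\frac1{\ell_v(\hat w)}-1\Big)\hat w,\qquad\hat w=\frac w{\|w\|},$$
and $E=0$ if $v=0$ or $w=0$. The mapping $E$ is Lipschitz. Indeed, the minimum is Lipschitz, and the remaining factor is bounded with local Lipschitz constant $O(\|w\|^{-1}+\|v\|^{-2})$.

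Adding $E$ shifts each ray of a fiber of $S_2$ onto the corresponding ray of $\{\ell_v\ge\|v\|^3\}$. On both rays the minimum equals $\|v\|^3$, so subtracting $E$ reverses the shift. Hence the third mapping is a bi-Lipschitz bijection.

*Step 4: conclusion.* Let $f_0$ be this composition, and put $f(v,x,y')=(f_0(v,x),y')$, extended arbitrarily for $\|v\|>r_0$. Since $f_0$ takes values in $S$, the origin is locally nondominated by (8).

Suppose that $y^*\in K^+$ and $0\in\partial_L\langle y^*,f\rangle(0)$. The variable $y'$ is free, so $y^*=(v^*,z^*,0)$, and hence $v^*\in K_0^+$. Lemma 2.3(d) and (9) give $y^*=0$. □

**Corollary 4.3.** *For $m\le4$, the dimension condition in Theorem 4.1 is automatically satisfied. For every $m\ge5$ it cannot be omitted.*

## 5 Applications in locational analysis

As in [3], let $a^1,\dots,a^m\in\mathbb R^n$ be existing facilities, each with its own norm, and consider
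$$f_i(x)=\epsilon_i\|x-a^i\|_{(i)},\qquad i=1,\dots,m,\qquad x\in\mathbb R^n.\tag{MP}$$
Here $\epsilon_i=1$ for an attracting and $\epsilon_i=-1$ for a repelling facility.

### 5.1 Necessary conditions for problems involving the $\ell_1$ norm

**Corollary 5.1.** *Let $\bar x$ be locally nondominated for* (MP)*, with $C$ and $K$ as in Theorem 4.1. Then $0\in\partial_L\langle y^*,f\rangle(\bar x)$ for some $y^*\in K^+\setminus\{0\}$. If all norms are the $\ell_1$ norm, then for each $j=1,\dots,n$ the numbers*
$$s_j=\sum_{i:\,a^i_j\ne\bar x_j}\epsilon_iy_i^*\operatorname{sign}(\bar x_j-a_j^i),\qquad b_j=\sum_{i:\,a^i_j=\bar x_j}\epsilon_iy_i^*$$
*satisfy $|s_j|\le b_j$ or $|s_j|=-b_j$.*

*Proof.* Apply Theorem 4.1 with $\Omega=\mathbb R^n$. In the $\ell_1$ case, for small $t\in\mathbb R^n$,
$$\langle y^*,f(\bar x+t)-f(\bar x)\rangle=\sum_j(s_jt_j+b_j|t_j|).$$
The limiting subdifferential of this separable function is the product of those of its terms. At $0$, the $j$-th factor is $[s_j-b_j,s_j+b_j]$ if $b_j\ge0$, and $\{s_j-b_j,s_j+b_j\}$ otherwise. □

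### 5.2 A location problem without multipliers

**Example 5.2.** *There is a problem* (MP) *in $\mathbb R^5$, with eleven attracting facilities and polyhedral norms, that has a locally nondominated point violating (1). Its domination structure is continuous and semialgebraic, and its values are pointed polyhedral cones of codimension three.*

Write the points of $\mathbb R^5$ as $(x,t)$ with $x\in\mathbb R^4$, and take $\tilde h$ and $g_\varepsilon$ from (6). Every positively homogeneous piecewise linear function is a difference of two sublinear piecewise linear functions. So we can choose such sublinear functions $p_1,\dots,p_{11}$ with
$$p_1=0,\qquad p_{1+j}(x)=x_j\ \ (j=1,\dots,4),\qquad p_{5+j}-p_{8+j}=\tilde h_j\ \ (j=1,2,3).$$
Put $a^i=(0,-i)$ and
$$\|(x,t)\|_{(i)}=\max\{t+p_i(x),\ -t+p_i(-x),\ \|x\|_\infty\}.$$
Near the origin, $f_i(x,t)=i+t+p_i(x)$.

Let $Zy=(y_{5+j}-y_{8+j})_{j=1}^3$ and $K=\mathbb R^{11}_+\cap\ker Z$. This cone requires that no distance increases and that three pairs of distances decrease by equal amounts.

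For $y\in\mathbb R^{11}$ put $t=y_1-1$ and $x_j=y_{1+j}-y_1-j$. Define $e(y)=(\tilde h(x)-g_{t^2}(x))/t$ for $t\neq0$, and $e(y)=0$ for $t=0$. By (6), $\|e(y)\|=O(|t|)$, so $e$ is continuous. Let $J$ place a vector of $\mathbb R^3$ in the coordinates $6,7,8$, and set
$$C(y)=\{k+k_1Je(y):\ k\in K\}.$$
Then $C(f(0))=K$.

Suppose that $f(0)-f(x,t)\in C(f(x,t))$ with $(x,t)$ near $0$. The first coordinate gives $k_1=-t$. Applying $Z$ gives $\tilde h(x)=t\,e(f(x,t))$. For $t\ne0$ this means $g_{t^2}(x)=0$, which is impossible. For $t=0$ it gives $x=0$. So the origin is locally nondominated.

Every $y^*\in K^+$ has the form $\mu+Z^T\xi$ with $\mu\ge0$. If $0\in\partial_L\langle y^*,f\rangle(0)$, the derivative with respect to $t$ gives $\sum_i\mu_i=0$, and so $\mu=0$. Then $0\in\partial_L\langle\xi,\tilde h\rangle(0)$, which forces $\xi=0$. Thus (1) fails.

## Conclusions

For Lipschitz systems in finite dimensions with more unknowns than equations, Mordukhovich's criterion guarantees stability under continuous perturbations exactly when there are at most two equations. This threshold, together with the case of rays, determines the cones for which the limiting multiplier rule extends to continuous domination structures.

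Two questions are not settled here. The first concerns general Lipschitz systems with $n=m\ge3$. For piecewise affine square systems, stability follows from coherent orientation and degree theory [17]. The second concerns the constant in Theorem 3.1, which in our proof deteriorates exponentially with $n$. We do not know whether that theorem extends to infinite-dimensional Hilbert spaces.
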